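# The VR-IWAE Bound Before and After Training: Sharp Lower Bounds on the Variational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The VR-IWAE bound, which includes the Importance Weighted Auto-Encoder (IWAE) bound, can improve very little on the Evidence Lower Bound (ELBO) in high dimensions. This has been proved at fixed variational parameters, for log-weights that are Gaussian or sums of i.i.d. terms. We determine how large the improvement can be without these restrictions. For a Gaussian encoder with ELBO gap $D$, and any posterior whose curvature is at most $L$ times that of the encoder, $N$ samples leave a gap of at least $(\sqrt D-\sqrt{L\log N})_+^2$. This holds in every dimension, has a version for every $\alpha\in[0,1)$, and is asymptotically attained. We then optimize the encoder. For log-concave posteriors with condition number $\kappa$, the same inequality relates the optimized VR-IWAE bound to the optimized ELBO. The best constant in place of $L$ is $\kappa/2+O(\kappa^{2/3})$ for diagonal covariances and $\kappa/3+O(\kappa^{2/3})$ for full covariances. Explicit posteriors show that the factors $1/2$ and $1/3$ are exact.

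## 1. Introduction

Variational inference replaces an intractable marginal log-likelihood by a lower bound, which is then maximized over a family of approximate posteriors. The ELBO is the usual choice. The IWAE bound (Burda et al., 2016) tightens it by averaging $N$ importance weights, and the Variational Rényi (VR) bound (Li and Turner, 2016) does so by changing the divergence. Daudel et al. (2023) studied both devices through the VR-IWAE bound, which is indexed by $N$ and by $\alpha\in[0,1)$.

Their high-dimensional analysis is pessimistic. In latent dimension $d$, the gain over the ELBO is negligible if the weights are log-normal and $\log N=o(d)$. It is also negligible if the log-weights are sums of $d$ i.i.d. terms satisfying a Bernstein condition and $\log N=o(d^{1/3})$.

These results leave two ways out. First, the log-weights of most models have neither form, and Daudel et al. ask how far the phenomenon extends. Second, the encoder is held fixed, and they point to training as a possible remedy. An encoder trained on the VR-IWAE bound could indeed differ greatly from one trained on the ELBO.

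We therefore seek (i) the largest possible gain over the ELBO under a condition on the posterior density, and (ii) the largest possible gain when each bound is given its own best Gaussian encoder. We proceed as follows.

- Section 2 sets the notation and recalls the known asymptotics.
- Section 3 treats a given encoder. Theorem 1 is a non-asymptotic lower bound on the size of the gap under a one-sided curvature condition. It needs neither independence nor log-concavity. Example 1 shows that it is sharp for every $\alpha$ and every exponential growth rate of $N$.
- Section 4 contains the main results. Theorem 2 bounds the gap after optimization over the diagonal or the full Gaussian family. Theorem 3 constructs posteriors that match it to leading order in the condition number.
- Section 5 discusses earlier work and the origin of the tools we use.

All proofs are in the appendices.

## 2. Background

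Fix a model $p_\theta(x,z)$ with $z\in\mathbb R^d$, a parameter $\theta$ and an observation $x$. Write $p=p_\theta(\cdot|x)$ for the posterior density, $q$ for the encoder density, and $\overline w=p/q$ for the relative weight. Throughout, we assume the following.

**(A1)** The density $p$ is positive, $\log p$ is twice continuously differentiable, and $q=\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite.

For $\alpha\in[0,1)$ and $N\ge1$, the *variational gap* is the VR-IWAE bound minus $\log p_\theta(x)$:
$$
\Delta_N^{(\alpha)}(q)=\frac1{1-\alpha}\,\mathbb E\log\Big(\frac1N\sum_{i=1}^N\overline w(Z_i)^{1-\alpha}\Big),\qquad Z_1,\dots,Z_N\overset{\text{i.i.d.}}{\sim}q .
$$
The IWAE bound corresponds to $\alpha=0$ and the ELBO to $N=1$. By Jensen's inequality,
$$
0\le-\Delta_N^{(\alpha)}(q)\le D(q):=\mathrm{KL}(q\|p).
$$

Suppose that the log-weights are Gaussian with variance $\sigma^2d$, so that $D=D(q)=\sigma^2d/2$. Daudel et al. (2023, Example 1) show that $-\Delta^{(\alpha)}_N(q)\to\alpha D$ as $N\to\infty$ with $d$ fixed. When $N,d\to\infty$ with $\log N=o(d)$, their Theorem 4 gives
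$$
-\Delta_N^{(\alpha)}(q)=D-2\sqrt{D\log N}+\frac{\log N}{1-\alpha}+O\Big(\frac{\sqrt d\,\log\log N}{\sqrt{\log N}}\Big). \tag{1}
$$

Our results are expressed through a single function. Set $a=\alpha/(1-\alpha)$. For $D,n\ge0$ and $\rho>0$, define
$$
\Lambda_\alpha(D,\rho,n)=\min_{0\le s\le n}\Big\{\big(\sqrt D-\sqrt{\rho s}\big)_+^2+as\Big\}
=\begin{cases}
D-2\sqrt{\rho Dn}+(\rho+a)n,& n\le \dfrac{\rho D}{(\rho+a)^2},\\[2mm]
\dfrac{\alpha D}{\alpha+(1-\alpha)\rho},&\text{otherwise.}
\end{cases} \tag{2}
$$
This function is homogeneous of degree one in $(D,n)$, and
$$\Lambda_\alpha(D,\rho,n)\ge\Lambda_0(D,\rho,n)=(\sqrt D-\sqrt{\rho n})_+^2 .$$
We write $\gamma$ for the standard Gaussian law, $\xi$ for a vector with that law, and $\preceq$ for the order on symmetric matrices.

## 3. The variational gap for a given encoder

The only structural condition in this section is an upper bound on the curvature of the posterior relative to that of the encoder.

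**(A2)** There is $L\ge1$ such that $-\nabla^2\log p(z)\preceq L\,\Sigma^{-1}$ for all $z\in\mathbb R^d$.

This condition allows multimodal posteriors. It implies that $D(q)<\infty$.

### 3.1 From the VR-IWAE bound to a triangle inequality

Resampling among $N$ draws moves the encoder by at most $\log N$ in relative entropy. The gap is controlled by the resulting law.

**Proposition 1 (Resampled encoder).** *Assume that $D(q)<\infty$. For all $\alpha\in[0,1)$ and $N\ge1$, there is a probability density $r$ such that*
$$
\mathrm{KL}(r\|q)\le\log N\qquad\text{and}\qquad-\Delta_N^{(\alpha)}(q)\ge \mathrm{KL}(r\|p)+a\,\mathrm{KL}(r\|q).
$$

See Appendix A.1 for the proof. We must next rule out that $r$ is close to both $q$ and $p$ when these are far apart. Relative entropy satisfies no triangle inequality in general, but (A2) supplies one.

**Proposition 2 (Triangle inequality).** *Assume (A2). For every probability density $r$,*
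$$
\sqrt{\mathrm{KL}(q\|p)}\le\sqrt{\mathrm{KL}(r\|p)}+\sqrt{L\,\mathrm{KL}(r\|q)} .
$$

Appendix A.2 contains the proof. Combining the two propositions and taking $s=\mathrm{KL}(r\|q)$ in (2) proves our first theorem.

**Theorem 1 (Given encoder).** *Assume (A2). For all $d\ge 1$, $N\ge1$ and $\alpha\in[0,1)$,*
$$
-\Delta_N^{(\alpha)}(q)\ \ge\ \Lambda_\alpha\big(D(q),L,\log N\big). \tag{3}
$$

### 3.2 Interpreting (3)

For $L=1$, the first branch of (2) is (1) without its remainder, and the second branch is $\alpha D$. The two log-normal formulas are therefore lower bounds, valid at finite $N$ and $d$, for every posterior satisfying (A2) with $L=1$. For general $L$, the gap is equivalent to that of the ELBO whenever $L\log N=o(D(q))$, uniformly in $\alpha$.

No part of the curve in (3) can be raised by a positive multiple of $D(q)$.

**Example 1.** *Fix $L\ge1$, $\alpha\in[0,1)$ and $c>0$. Let $d=1$, $q=\mathcal N(0,1)$ and $p=\mathcal N(b,1/L)$, so that (A2) holds and $D=D(q)=(Lb^2+L-1-\log L)/2$. With $N=\lceil e^{cD}\rceil$,*
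$$
\lim_{b\to\infty}\frac{-\Delta_N^{(\alpha)}(q)}{D}=\Lambda_\alpha(1,L,c).
$$

This limit is established in Appendix A.3.

**Example 2.** *In the linear Gaussian model of Daudel et al. (2023, Examples 2 and 4), the posterior covariance is $I/2$ and the encoder covariance is $2I/3$. Thus $L=4/3$, and $D(q)\ge d\,(\frac16+\frac12\log\frac34)>0.022\,d$ for all parameter values. Theorem 1 yields*
$$
-\Delta_N^{(\alpha)}(q)\ge\Big(\sqrt{D(q)}-\sqrt{\tfrac43\log N}\Big)_+^2 .
$$
*The gain over the ELBO is negligible for $\log N=o(d)$, beyond the range $\log N=o(d^{1/3})$ treated there.*

### 3.3 Limitations of Theorem 1

The constant $L$ depends on $\Sigma$, and it is unbounded over the variational family. Theorem 1 therefore cannot simply be minimized over $q$. Training might select a wide encoder with a poor ELBO and a good VR-IWAE bound. In the other direction, the gap in Example 1 disappears as soon as the encoder is trained, so that example says nothing about sharpness after training. The next section settles both points.

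## 4. The variational gap after training

Let $\mathcal Q_2$ be the family of Gaussian densities with diagonal covariance, and let $\mathcal Q_3$ be the family of all Gaussian densities. The index $k\in\{2,3\}$ is the lowest degree of a monomial that does not appear in the log-densities of $\mathcal Q_k$. Define
$$
D^\star=\inf_{q\in\mathcal Q_k}D(q),\qquad G_N^{(\alpha)}=\inf_{q\in\mathcal Q_k}\big\{-\Delta_N^{(\alpha)}(q)\big\}.
$$
These are the sizes of the gaps left by perfect training of the ELBO and of the VR-IWAE bound. An amortized encoder with values in $\mathcal Q_k$ can only do worse. Our assumption now concerns the posterior alone.

**(A3)** There are $m>0$ and $\kappa\ge1$ such that $mI\preceq-\nabla^2\log p(z)\preceq\kappa mI$ for all $z\in\mathbb R^d$.

For instance, logistic regression with a Gaussian prior satisfies (A3).

### 4.1 A lower bound for the optimized VR-IWAE bound

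Proposition 1 suggests optimizing over $r$ and $q$ jointly. For $t>0$, set
$$
R(t)=\inf\big\{\mathrm{KL}(r\|p)+t\,\mathrm{KL}(r\|q):\ q\in\mathcal Q_k,\ r\text{ a probability density}\big\}. \tag{4}
$$
This relaxation spares us from locating the maximizer of the VR-IWAE bound, and its own solutions are well behaved.

**Proposition 3 (Optimal pairs).** *Assume (A3). Let $t>0$ and $\lambda=1/(1+t)$. The infimum in (4) is attained at a pair $(r_t,q_t)$, with $q_t=\mathcal N(\mu,\Sigma)$, such that:*

1. *$r_t\propto p^\lambda q_t^{1-\lambda}$;*
2. *$r_t$ has mean $\mu$, and has covariance $\Sigma$ if $k=3$;*
3. *$p$ and $q_t$ satisfy (A2) with $L=\kappa$.*

The proof is in Appendix B.1. The matching of moments in the second assertion improves the triangle inequality.

**Proposition 4 (Triangle inequality with matched moments).** *Assume (A2). Let $r$ be a positive probability density with $\log r\in C^2$ and $-\nabla^2\log r\succeq(1-\delta)\Sigma^{-1}$, where $\delta\in[0,1)$. Suppose that $r$ has mean $\mu$. Take $k=2$, or take $k=3$ if $r$ also has covariance $\Sigma$. Then*
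$$
\sqrt{\mathrm{KL}(q\|p)}\le\sqrt{\mathrm{KL}(r\|p)}+\Big(\sqrt{L/k}+2L^{1/6}\Big)\sqrt{\frac{\mathrm{KL}(r\|q)}{1-\delta}} .
$$

We prove this in Appendix B.2, and deduce the following theorem in Appendix B.3.

**Theorem 2 (Optimized encoder).** *Assume (A3), let $k\in\{2,3\}$, and set*
$$
\rho_k(\kappa)=\min\Big\{\kappa,\ \big(\sqrt{\kappa/k}+3\kappa^{1/6}\big)^2\Big\}.
$$
*For all $d\ge 1$, $N\ge1$ and $\alpha\in[0,1)$,*
$$
G_N^{(\alpha)}\ \ge\ \Lambda_\alpha\big(D^\star,\rho_k(\kappa),\log N\big). \tag{5}
$$

**Remark 1 (Dependent samples).** The proof of Proposition 1 only uses that each $Z_i$ has law $q$. Theorems 1 and 2 therefore also hold for antithetic samples, randomized quasi-Monte Carlo samples, and any other coupling with these marginals.

### 4.2 Posteriors that attain the bound

We hide Example 1 in a nonlinear feature that the variational family cannot shift. Up to truncation, this feature is a normalized sum of products of $k$ distinct coordinates. It has variance one, and its squared gradient is close to $k$. A curvature $\rho-1$ along the feature thus costs a curvature $k(\rho-1)$ in the latent space.

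**Proposition 5 (Embedding).** *Let $k\in\{2,3\}$, $\kappa>1$ and $1<\rho<1+(\kappa-1)/k$. Fix $b\in\mathbb R$, $N\ge1$, $\alpha\in[0,1)$ and $\varepsilon>0$. Let $D_b$ and $\Delta_b$ be the values of $D(q)$ and $\Delta_N^{(\alpha)}(q)$ for $q=\mathcal N(0,1)$ and $p=\mathcal N(b,1/\rho)$. In some dimension $d$, there is a posterior satisfying (A3) with this $\kappa$ for which*
$$
|D^\star-D_b|\le\varepsilon\qquad\text{and}\qquad|\Delta_N^{(\alpha)}(\gamma)-\Delta_b|\le\varepsilon .
$$

The construction is given in Appendix B.4. Apply it with $\varepsilon=1$ along Example 1 with $L=\rho$. Since $G_N^{(\alpha)}\le-\Delta_N^{(\alpha)}(\gamma)$, this proves the converse to Theorem 2.

**Theorem 3 (Sharpness).** *Let $k\in\{2,3\}$, $\kappa>1$ and $1<\rho<1+(\kappa-1)/k$. For every $\alpha\in[0,1)$ and $c>0$, there is a sequence of posteriors satisfying (A3) with this $\kappa$, and a sequence of sample sizes, along which*
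$$
D^\star\to\infty,\qquad\frac{\log N}{D^\star}\to c,\qquad\limsup\frac{G_N^{(\alpha)}}{D^\star}\le\Lambda_\alpha(1,\rho,c).
$$

### 4.3 Interpreting Theorems 2 and 3

Let $\rho_k^\star(\kappa)$ be the infimum of the constants that can replace $\rho_k(\kappa)$ in Theorem 2. If $\rho'<\rho$, then $\Lambda_\alpha(1,\rho',c)>\Lambda_\alpha(1,\rho,c)$ for small $c>0$. The two theorems therefore give the following.

**Corollary 1 (Best constant).** *For $\kappa>1$ and $k\in\{2,3\}$,*
$$
1+\frac{\kappa-1}k\le\rho_k^\star(\kappa)\le\rho_k(\kappa).
$$
*In particular, $\rho_2^\star(\kappa)=\kappa/2+O(\kappa^{2/3})$ and $\rho_3^\star(\kappa)=\kappa/3+O(\kappa^{2/3})$.*

There are three consequences, in which we abbreviate $\rho=\rho_k(\kappa)$.

- **Training does not remove the exponential cost.** We have $0\le D^\star-G_N^{(\alpha)}\le2\sqrt{\rho D^\star\log N}$ for all $\alpha$. For bounded $\kappa$, the two optimized gaps are equivalent whenever $\log N=o(D^\star)$. The dimension enters only through $D^\star$.
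- **The least cost of a given improvement is known.** Reaching $G_N^{(\alpha)}\le\varepsilon D^\star$, with $0<\varepsilon<1$, requires $\log N\ge(1-\sqrt\varepsilon)^2D^\star/\rho$. By Theorem 3, the smallest possible ratio $\log N/D^\star$ is equivalent to $k(1-\sqrt\varepsilon)^2/\kappa$ as $\kappa\to\infty$.
- **A positive $\alpha$ leaves a fixed share of the gap.** For every $N$, at least the fraction $\alpha/(\alpha+(1-\alpha)\rho)$ of $D^\star$ remains.

## 5. Related work

**Importance weighted and alpha-divergence variational inference.** The closest results are Theorems 4–6 of Daudel et al. (2023). They give two-sided expansions for specific weight distributions at fixed parameters, and they allow non-Gaussian encoders. Our bounds use Gaussian encoders, hold at all sample sizes, allow dependent coordinates and survive optimization.

Daudel and Roueff (2024) study gradient estimators when both $N$ and the Kullback–Leibler divergence grow. Domke and Sheldon (2018) and Chérief-Abdellatif et al. (2025) let $N\to\infty$ in fixed dimension. Jiang et al. (2026) optimize importance weighted bounds over Gaussians in the Bures–Wasserstein geometry. Geffner and Domke (2021) observe that high-dimensional training on these objectives behaves like training on the ELBO, and Theorem 2 proves this for the optimal values under (A3). Brekelmans et al. (2022) show that importance weighting improves an evidence *upper* bound by at most $\log N$. That limit does not apply to the lower bound, as (1) shows.

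**Proof techniques.** The resampled encoder is familiar for $\alpha=0$ (Cremer et al., 2017; Domke and Sheldon, 2018). Moment matching for alpha-divergences is described by Minka (2005), and convexity of the Gaussian variational objective by Challis and Barber (2013).

We use the representation of entropy due to Föllmer (1985), in the form given by Lehec (2013). Stretching Föllmer's drift to exploit a one-sided Hessian bound is an idea of Eldan and Lee (2018), who used it to prove anti-concentration. Lemma 3 combines the method of Otto and Villani (2000) with the faster decay of Fisher information for centered laws found by Fathi et al. (2016); see also Mikulincer (2021). For $k=3$ it uses an inequality of Cordero-Erausquin et al. (2004). To our knowledge, Propositions 2 and 4, the resulting bounds on the gap, and the constants in Corollary 1 are new.

**Importance sampling.** Weight collapse was established for i.i.d. and Gaussian models by Bengtsson et al. (2008) and Bickel et al. (2008). Chatterjee and Diaconis (2018) show that about $\exp \mathrm{KL}(p\|q)$ samples are necessary and sufficient when the log-weight is concentrated under $p$. These works concern a given proposal and say when importance sampling fails. We quantify how many nats are lost, for the best proposal in the family, in terms of the reverse divergence measured by the ELBO. The curve $\Lambda_\alpha(D,1,\cdot)$ is, up to normalization, the free energy of the random energy model (Derrida, 1981).

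## 6. Conclusion

We obtained sharp limits on what the VR-IWAE bound can gain over the ELBO with Gaussian encoders. The square root of the gap decreases by at most $\sqrt{\rho\log N}$. Here $\rho$ is the relative curvature for a given encoder. After training, it is asymptotically one half or one third of the condition number, according to the covariance family.

Two questions remain. Corollary 1 does not identify the second-order term of $\rho_k^\star(\kappa)$. It would also be useful to know the corresponding constants for non-Gaussian families, such as general product densities.

## Appendix A. Deferred proofs of Section 3

### A.1 Proof of Proposition 1

Set $\beta=1-\alpha$ and $W_i=\overline w(Z_i)^\beta/\sum_j\overline w(Z_j)^\beta$. For each $i$,
$$
\frac1\beta\log\Big(\frac1N\sum_j\overline w(Z_j)^\beta\Big)=\log\overline w(Z_i)-\frac1\beta\log(NW_i). \tag{6}
$$
Define $r$ by $\int g\,r=\mathbb E\sum_iW_i\,g(Z_i)$ for bounded measurable $g$. Then
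$$
\frac{r(z)}{q(z)}=\frac1N\sum_{i=1}^N\mathbb E(NW_i\mid Z_i=z)\le N .
$$
Hence $\mathrm{KL}(r\|q)\le\log N$, and $\log\overline w$ is $r$-integrable. Jensen's inequality for $u\mapsto u\log u$ also gives
$$\mathrm{KL}(r\|q)\le\mathbb E\sum_iW_i\log(NW_i).$$
Multiply (6) by $W_i$, sum over $i$ and take expectations. This yields
$$
\Delta_N^{(\alpha)}(q)\le\int r\log\overline w-\frac1\beta\,\mathrm{KL}(r\|q)=-\mathrm{KL}(r\|p)-\Big(\frac1\beta-1\Big)\mathrm{KL}(r\|q),
$$
and $1/\beta-1=a$. ∎

### A.2 Proof of Proposition 2

Relative entropies are invariant under invertible affine maps, so we may assume that $q=\gamma$.

A *control* is a pair $(B,u)$ on a filtered probability space, where $B$ is a standard Brownian motion in $\mathbb R^d$ and $u$ is progressively measurable with $\mathbb E\int_0^1|u_t|^2dt<\infty$. We set
$$
U=\int_0^1u_t\,dt,\qquad\mathcal E=\frac12\,\mathbb E\int_0^1|u_t|^2dt,\qquad\mathcal W=\frac12\,\mathbb E|U|^2 .
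$$
By the Cauchy–Schwarz inequality, $\mathcal W\le\mathcal E$. The control *reaches* $r$ if $B_1+U$ has law $r$. We use the following published result.

**Lemma 1** (Lehec, 2013, Proposition 1, Theorem 2 and Lemma 10). *If a control reaches $r$, then $\mathrm{KL}(r\|\gamma)\le\mathcal E$. Every $r$ with $\mathrm{KL}(r\|\gamma)<\infty$ is reached by a control with $\mathcal E=\mathrm{KL}(r\|\gamma)$.*

The next lemma keeps $\mathcal E$ and $\mathcal W$ separate, which will matter in Appendix B.2.

**Lemma 2.** *Assume (A2) with $q=\gamma$. For every control that reaches $r$,*
$$
\sqrt{\mathrm{KL}(\gamma\|p)}\le\sqrt{\mathrm{KL}(r\|p)+\mathcal E-\mathrm{KL}(r\|\gamma)}+\sqrt{\mathcal E+(L-1)\mathcal W}. \tag{7}
$$

*Proof.* Let $F=\log(p/\gamma)$ and $D=-\mathbb EF(B_1)$. By (A2), the function $F+\frac{L-1}2|\cdot|^2$ is convex. In particular, the negative part of $F$ grows at most quadratically.

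For $s\ge1$, apply Lemma 1 to the control $(B,su)$. Since $\int e^Fd\gamma=1$, the Gibbs inequality $\int F\,d\nu\le\mathrm{KL}(\nu\|\gamma)$ shows that $F(B_1+sU)$ is integrable and that
$$
\mathbb EF(B_1+sU)\le s^2\mathcal E .
$$
Now $B_1+U=(1-\frac1s)B_1+\frac1s(B_1+sU)$, so convexity gives
$$
F(B_1+U)\le\Big(1-\frac1s\Big)F(B_1)+\frac1sF(B_1+sU)+\frac{(L-1)(s-1)}2|U|^2 .
$$
Take expectations and write $C=\mathcal E+(L-1)\mathcal W$. For all $s\ge1$,
$$
\mathcal E-\int F\,dr\ge\Big(1-\frac1s\Big)D-(s-1)C .
$$
The supremum of the right-hand side over $s\ge1$ is $(\sqrt D-\sqrt C)_+^2$. Finally, $\int F\,dr=\mathrm{KL}(r\|\gamma)-\mathrm{KL}(r\|p)$, which gives (7). ∎

Proposition 2 is trivial when $\mathrm{KL}(r\|\gamma)=\infty$. Otherwise, apply (7) to a control with $\mathcal W\le\mathcal E=\mathrm{KL}(r\|\gamma)$. ∎

### A.3 Proof of Example 1

Theorem 1 gives the lower bound. For the upper bound, the log-weight is
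$$
F(z)=\frac{z^2}2-\frac L2(z-b)^2+\frac12\log L .
$$
Fix $s_0\in(0,c)$, and set $s=s_0D$ and $y=\sqrt{2s}$. Note that $D$ is of order $b^2$ and $y$ is of order $b$. The interval $[y,y+1]$ has Gaussian probability $P_b=e^{-s+O(b)}$, and on this interval
$$
F=s-(\sqrt D-\sqrt{Ls})^2+O(b).
$$

We have $NP_b\to\infty$. By Chebyshev's inequality, at least $NP_b/2$ samples fall in the interval with probability tending to one. On that event,
$$
\frac1{1-\alpha}\log\Big(\frac1N\sum_ie^{(1-\alpha)F(Z_i)}\Big)\ge-(\sqrt D-\sqrt{Ls})^2-as-O(b).
$$
The left-hand side is always at least $N^{-1}\sum_iF(Z_i)$, whose $L^2$ norm is $O(D)$. By the Cauchy–Schwarz inequality, the complementary event contributes at least $-o(D)$ to its expectation. Therefore
$$
\limsup_{b\to\infty}\frac{-\Delta_N^{(\alpha)}(q)}D\le(1-\sqrt{Ls_0})^2+as_0 .
$$
Take the infimum over $s_0\in(0,c)$. The right-hand side is increasing for $s_0\ge1/L$, so this infimum equals $\Lambda_\alpha(1,L,c)$. ∎

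## Appendix B. Deferred proofs of Section 4

### B.1 Proof of Proposition 3

For $q\in\mathcal Q_k$, let $J(q)=\int p^\lambda q^{1-\lambda}>0$ and $r_q=p^\lambda q^{1-\lambda}/J(q)$. Whenever the left-hand side is finite,
$$
\mathrm{KL}(r\|p)+t\,\mathrm{KL}(r\|q)=(1+t)\big\{\mathrm{KL}(r\|r_q)-\log J(q)\big\}.
$$
It is finite for $r=r_q$, because $r_q$ is strongly log-concave and all the log-densities grow at most quadratically. It thus suffices to maximize $J$ and to take $r_t=r_{q_t}$, which gives the first assertion.

**Existence.** Hölder's inequality gives $|J(q)-J(q')|\le\|q-q'\|_{L^1}^{1-\lambda}$, so $J$ is continuous in $(\mu,\Sigma)$. It also gives, for every Borel set $E$,
$$
J(q)\le q(E)^{1-\lambda}+p(E^c)^\lambda .
$$
Suppose that $(\mu_n,\Sigma_n)$ leaves every compact subset of the parameter space. Along a subsequence, one of two cases occurs.

- $|\mu_n|+\|\Sigma_n\|\to\infty$. Every fixed ball then has $q_n$-probability tending to zero. Taking for $E$ arbitrarily large balls shows that $J(q_n)\to0$.
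- The parameters stay bounded, and the least eigenvalue $s_n$ of $\Sigma_n$ tends to zero. Let $e_n$ be a corresponding unit eigenvector and take $E^c=\{|\langle e_n,z-\mu_n\rangle|\le s_n^{1/4}\}$. Then $q_n(E)\to0$. Also $p(E^c)\to0$, since the volume of this slab inside any fixed ball tends to zero. Again $J(q_n)\to0$.

Hence $J$ has a maximizer $q_t=\mathcal N(\mu,\Sigma)$.

**Moments.** The family $\mathcal Q_k$ is an exponential family with an open natural parameter set. Its sufficient statistic $T$ consists of the $z_i$ and $z_i^2$ for $k=2$, and of the $z_i$ and $z_iz_j$ for $k=3$. Since $p$ is bounded, we may differentiate under the integral. The gradient of $J$ in the natural parameter is
$$(1-\lambda)J(q)\,(\mathbb E_{r_q}T-\mathbb E_qT).$$
It vanishes at $q_t$. This proves the second assertion. It also shows that the coordinate variances match when $k=2$.

**Curvature.** We have $-\nabla^2\log r_t\succeq\lambda mI+(1-\lambda)\Sigma^{-1}$. By the variance inequality of Brascamp and Lieb (1976),
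$$
\mathrm{Cov}(r_t)\preceq\big(\lambda mI+(1-\lambda)\Sigma^{-1}\big)^{-1}.
$$
Let $s$ be an eigenvalue of $\Sigma$ with unit eigenvector $e$, chosen among the coordinate vectors if $k=2$. The variance of $\langle e,z\rangle$ under $r_t$ is $s$. Therefore $s\le(\lambda m+(1-\lambda)/s)^{-1}$, which means that $s\le1/m$. It follows that $-\nabla^2\log p\preceq\kappa mI\preceq\kappa\Sigma^{-1}$. ∎

### B.2 Proof of Proposition 4

Again we may assume that $q=\gamma$. The large factor $L-1$ in (7) multiplies only $\mathcal W$. We shall construct a control that spends more energy $\mathcal E$ than Föllmer's, in exchange for a better bound on $\mathcal W$.

#### B.2.1 Preliminary results

Let $\nu$ be a probability density with $-\nabla^2\log\nu\succeq m_0I$, where $m_0>0$. Let $g$ be smooth with bounded gradient. We use three known facts.

- **(P1)** $\mathrm{Var}_\nu(g)\le m_0^{-1}\,\mathbb E_\nu|\nabla g|^2$ (Brascamp and Lieb, 1976).
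- **(P2)** If $\mathbb E_\nu\nabla g=0$, then $\mathrm{Var}_\nu(g)\le(2m_0)^{-1}\,\mathbb E_\nu|\nabla g|^2$ (Cordero-Erausquin et al., 2004).
- **(P3)** If $X\sim\nu$ is independent of $\xi$ and $c_1,c_2>0$, the density $\tilde\nu$ of $c_1X+c_2\xi$ satisfies $-\nabla^2\log\tilde\nu\succeq(c_1^2/m_0+c_2^2)^{-1}I$ (Brascamp and Lieb, 1976).

Let $X\sim r$, and let $\nu_\tau=f_\tau\gamma$ be the law of $e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,\xi$. Then $\partial_\tau f_\tau=\mathsf Lf_\tau$, where $\mathsf Lf=\operatorname{tr}\nabla^2f-\langle z,\nabla f\rangle$. Set
$$
\varphi_\tau=\log f_\tau,\qquad H(\tau)=\mathrm{KL}(\nu_\tau\|\gamma),\qquad \mathcal I(\tau)=\mathbb E_{\nu_\tau}|\nabla\varphi_\tau|^2,\qquad H=H(0).
$$
Here $H<\infty$, since $r$ is bounded and has a finite second moment. The de Bruijn and Bakry–Émery identities (Bakry et al., 2014, Chapter 5) read
$$
H(\tau)=\int_\tau^\infty \mathcal I(s)\,ds\quad(\tau\ge0),\qquad \mathcal I'(\tau)=-2\mathcal I(\tau)-2\,\mathbb E_{\nu_\tau}\|\nabla^2\varphi_\tau\|_{\mathrm{HS}}^2\quad(\tau>0). \tag{8}
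$$

The integrations by parts behind (8) are valid here. Indeed, $\nu_\tau$ has Gaussian tails. For $\tau>0$, the derivatives of $\varphi_\tau$ of order at least two are bounded, because up to constants they are cumulants of uniformly strongly log-concave conditional laws of $X$.

**Lemma 3.** *Under the assumptions of Proposition 4,*
$$\int_0^\infty\sqrt{\mathcal I(\tau)}\,d\tau\le\sqrt{\frac{2H}{k(1-\delta)}}.$$

*Proof.* Fix $\tau>0$. By (P3), $-\nabla^2\log\nu_\tau\succeq(1-\delta)I$. The law $\nu_\tau$ is centered, and it has covariance $I$ if $k=3$. Let $g=\partial_i\varphi_\tau=\partial_i\log\nu_\tau+z_i$. Integration by parts gives
$$
\mathbb E_{\nu_\tau}g=\mathbb E_{\nu_\tau}z_i=0,\qquad\mathbb E_{\nu_\tau}(z_jg)=\mathbb E_{\nu_\tau}(z_iz_j)-\mathbb 1_{\{i=j\}} .
$$

If $k=2$, (P1) yields $\mathbb E_{\nu_\tau}|\nabla g|^2\ge(1-\delta)\,\mathbb E_{\nu_\tau}g^2$.

If $k=3$, then $g$ is orthogonal to all affine functions. Put $e=\mathbb E_{\nu_\tau}\nabla g$ and apply (P2) to $g-\langle e,z\rangle$. This gives
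$$
\mathbb E_{\nu_\tau}g^2+|e|^2\le\frac{\mathbb E_{\nu_\tau}|\nabla g|^2-|e|^2}{2(1-\delta)} .
$$

In both cases, $\mathbb E_{\nu_\tau}|\nabla g|^2\ge(k-1)(1-\delta)\,\mathbb E_{\nu_\tau}g^2$. Summing over $i$ and using (8), we obtain $\mathcal I'\le-2k'\mathcal I$, where $k'=k(1-\delta)$. Integrating this decay gives $H(\tau)\le \mathcal I(\tau)/(2k')$.

Wherever $H(\tau)>0$, it follows that
$$
\sqrt{\mathcal I(\tau)}=\frac{-H'(\tau)}{\sqrt{\mathcal I(\tau)}}\le\frac{-H'(\tau)}{\sqrt{2k'H(\tau)}} .
$$
Wherever $H(\tau)=0$, we have $\mathcal I(\tau)=0$. Integration over $\tau$ completes the proof. ∎

**Lemma 4 (Accelerated control).** *Under the assumptions of Proposition 4, for every $v\ge1$ there is a control that reaches $r$ and satisfies*
$$
\mathcal E=\frac{(v+1)^2}{4v}H,\qquad\mathcal W\le\Big(1+\frac1v\Big)^2\frac H{k(1-\delta)} .
$$

*Proof.* We run the path $(\nu_\tau)$ backwards at speed $v$. For $t\in(0,1)$, let $\tau(t)=-\frac v2\log t$, let $\gamma_t$ be the $\mathcal N(0,tI)$ density, and define
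$$
\pi_t(y)=\gamma_t(y)\,f_{\tau(t)}(y/\sqrt t),\qquad b_t(y)=\frac{v+1}{2\sqrt t}\,(\nabla\varphi_{\tau(t)})(y/\sqrt t).
$$
Thus $\pi_t$ is $\nu_{\tau(t)}$ dilated by $\sqrt t$. It extends to a weakly continuous curve on $[0,1]$, starting from the point mass at $0$ and ending at $r$.

Using $\partial_t\gamma_t=\frac12\operatorname{tr}\nabla^2\gamma_t$, $\nabla\gamma_t=-y\gamma_t/t$ and $\tau'(t)=-v/(2t)$, we find
$$
\partial_t\pi_t-\tfrac12\operatorname{tr}\nabla^2\pi_t=-\frac{v+1}{2t}\,\gamma_t(y)\,(\mathsf Lf_{\tau(t)})(y/\sqrt t)=-\operatorname{div}(b_t\pi_t). \tag{9}
$$
Since $dt/t=-(2/v)\,d\tau$, the first identity in (8) gives
$$
\frac12\int_0^1\!\!\int|b_t|^2\,d\pi_t\,dt=\frac{(v+1)^2}8\int_0^1\mathcal I(\tau(t))\frac{dt}t=\frac{(v+1)^2}{4v}H. \tag{10}
$$

We now use the superposition principle (Trevisan, 2016, Theorem 2.5). It applies to any weakly continuous curve of probability measures that solves the Fokker–Planck equation (9) and satisfies $\int_0^1\int|b_t|\,d\pi_t\,dt<\infty$. It provides a weak solution of $dY_t=b_t(Y_t)\,dt+dB_t$ with $Y_t\sim\pi_t$ for all $t\in[0,1]$.

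The control $u_t=b_t(Y_t)$ therefore reaches $r$, and its energy is (10). By Minkowski's inequality and $t^{-1/2}\le t^{-1}$,
$$
\sqrt{2\mathcal W}\le\frac{v+1}2\int_0^1\sqrt{\mathcal I(\tau(t))}\,\frac{dt}{\sqrt t}\le\frac{v+1}v\int_0^\infty\sqrt{\mathcal I(\tau)}\,d\tau .
$$
Lemma 3 gives the stated bound on $\mathcal W$. ∎

#### B.2.2 End of the proof

For the control of Lemma 4,
$$
\sqrt{\mathcal E-H}+\sqrt{\mathcal E}=\Big(\frac{v-1}{2\sqrt v}+\frac{v+1}{2\sqrt v}\Big)\sqrt H=\sqrt{vH}.
$$
Lemma 2 and the subadditivity of the square root then give
$$
\sqrt{\mathrm{KL}(\gamma\|p)}\le\sqrt{\mathrm{KL}(r\|p)}+\Big\{\sqrt v+\Big(1+\frac1v\Big)\sqrt{\frac L{k(1-\delta)}}\Big\}\sqrt H .
$$
For $v=L^{1/3}$, the term in braces is at most $(\sqrt{L/k}+2L^{1/6})/\sqrt{1-\delta}$. ∎

### B.3 Proof of Theorem 2

Let $\rho$ be either of the two numbers in the definition of $\rho_k(\kappa)$. We claim that
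$$
\frac{R(t)}t\ge\frac{D^\star}{t+\rho}\qquad\text{for all }t>0. \tag{11}
$$
Let $(r_t,q_t)$ be given by Proposition 3. Suppose that, for some $C$,
$$\sqrt{D(q_t)}\le\sqrt{\mathrm{KL}(r_t\|p)}+C\sqrt{\mathrm{KL}(r_t\|q_t)}.$$
The Cauchy–Schwarz inequality then gives $D^\star\le D(q_t)\le(1+C^2/t)R(t)$, that is,
$$
\frac{R(t)}t\ge\frac{D^\star}{t+C^2}. \tag{12}
$$

**First constant.** By Propositions 2 and 3 we may take $C^2=\kappa$. This proves (11) for $\rho=\kappa$.

**Second constant.** Since $p$ is log-concave, $-\nabla^2\log r_t\succeq(1-\lambda)\Sigma^{-1}$. Proposition 4 therefore applies with $L=\kappa$ and $\delta=\lambda$. Write $C_0=\sqrt{\kappa/k}+2\kappa^{1/6}$. As $1/(1-\lambda)=1+1/t$, we may take $C^2=C_0^2(1+1/t)$ in (12).

For $t\ge C_0$, this gives $R(t)/t\ge D^\star/(t+C_0^2+C_0)$. By (4), the function $t\mapsto R(t)/t$ is nonincreasing. For $t<C_0$, we thus have
$$
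\frac{R(t)}t\ge\frac{R(C_0)}{C_0}\ge\frac{D^\star}{C_0^2+2C_0}.
$$
Hence (11) holds for every $\rho\ge(C_0+1)^2$, and in particular for $\rho=(\sqrt{\kappa/k}+3\kappa^{1/6})^2$.

**Conclusion.** Take any $q\in\mathcal Q_k$. Under (A3) we have $D(q)<\infty$, so Proposition 1 provides a density $r$ with $s:=\mathrm{KL}(r\|q)\le\log N$. By (4) and (11),
$$
\mathrm{KL}(r\|p)\ge\sup_{t>0}\Big\{\frac{tD^\star}{t+\rho}-ts\Big\}=\big(\sqrt{D^\star}-\sqrt{\rho s}\big)_+^2 .
$$
Consequently,
$$-\Delta_N^{(\alpha)}(q)\ge(\sqrt{D^\star}-\sqrt{\rho s})_+^2+as\ge\Lambda_\alpha(D^\star,\rho,\log N).$$
Taking the infimum over $q$ gives (5). ∎

### B.4 Proof of Proposition 5

Since $1+k(\rho-1)<\kappa$, we can fix $\eta>0$ such that
$$
\eta(k+2\eta)<\frac12,\qquad\frac{1+(\rho-1)(k+2\eta)}{1-\eta(k+2\eta)}<\kappa . \tag{13}
$$
Consider a posterior proportional to $e^F\gamma$, and let $Y,Y_1,\dots,Y_N$ be independent copies of $F(\xi)$. Then
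$$
D(\gamma)=\log\mathbb Ee^Y-\mathbb EY,\qquad\Delta_N^{(\alpha)}(\gamma)=\frac1{1-\alpha}\,\mathbb E\log\Big(\frac1N\sum_ie^{(1-\alpha)Y_i}\Big)-\log\mathbb Ee^Y. \tag{14}
$$
Both quantities depend only on the law of $Y$.

**Step 1: a bounded one-dimensional log-weight.** The log-weight $F_b$ of $\mathcal N(b,1/\rho)$ against $\mathcal N(0,1)$ is a concave parabola with $F_b''=-(\rho-1)$. Take $M$ such that its vertex lies in $(-M,M)$.

Keep $F_b$ on $[-M,M]$ and flatten it slowly outside, by bringing its derivative back to zero without changing the sign of that derivative. This gives a $C^2$ function $\psi$, constant near $+\infty$ and near $-\infty$, such that
$$
-(\rho-1)\le\psi''\le\eta,\qquad F_b\le\psi\le\max F_b .
$$
By dominated convergence, the quantities (14) for $F=\psi$ tend to $D_b$ and $\Delta_b$ as $M\to\infty$. Fix $M$ so that both errors are at most $\varepsilon/2$.

**Step 2: the posterior.** By truncating and normalizing the identity function, choose a smooth, odd, compactly supported function $\chi$ on $\mathbb R$ with
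$$\mathbb E\chi(\xi_1)^2=1,\qquad k\,\mathbb E\chi'(\xi_1)^2<k+\eta.$$
For $y\in\mathbb R^k$, set $h(y)=\chi(y_1)\cdots\chi(y_k)$. Under the standard Gaussian law, $\mathbb Eh=0$, $\mathbb Eh^2=1$ and $\mathbb E|\nabla h|^2<k+\eta$.

Let $d=kn$, and split $z\in\mathbb R^d$ into blocks $y^{(1)},\dots,y^{(n)}\in\mathbb R^k$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,k+\eta]$ and equal to $0$ on $[k+2\eta,\infty)$. Define
$$
g_n(z)=\frac1{\sqrt n}\sum_{j=1}^nh(y^{(j)}),\qquad S_n(z)=|\nabla g_n(z)|^2=\frac1n\sum_{j=1}^n|\nabla h(y^{(j)})|^2,
$$
$$
F_n=\psi(g_n)\,\zeta(S_n),\qquad p_n\propto e^{F_n}\gamma .
$$
From now on only $n$ varies.

**Step 3: the condition number.** Uniformly in $z$, and in operator norm for matrices,
$$
|\nabla g_n|=O(1),\quad\|\nabla^2g_n\|=O(n^{-1/2}),\quad|\nabla S_n|=O(n^{-1/2}),\quad\|\nabla^2S_n\|=O(n^{-1}).
$$
The functions $\psi$ and $\zeta$ and their first two derivatives are bounded. Therefore
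$$
\nabla^2F_n=\zeta(S_n)\,\psi''(g_n)\,\nabla g_n\nabla g_n^{\top}+O(n^{-1/2}).
$$
Since $0\le\zeta(S_n)S_n\le k+2\eta$, the eigenvalues of the first term lie between $-(\rho-1)(k+2\eta)$ and $\eta(k+2\eta)$. Now $-\nabla^2\log p_n=I-\nabla^2F_n$. By (13), for all large $n$ the density $p_n$ satisfies (A3) with the given $\kappa$ and some $m\ge1/2$.

**Step 4: the law of the weights.** The central limit theorem applies to $g_n(\xi)$, and the law of large numbers gives $\zeta(S_n(\xi))\to1$ in probability. So $F_n(\xi)$ converges in law to $\psi(\xi_1)$. These variables are uniformly bounded. Hence the quantities (14) for $F_n$ converge to those for $\psi$.

**Step 5: training gains nothing in the limit.** It remains to show that $D(\gamma)-D^\star\to0$ for $p_n$.

The function $F_n$ is invariant under permutations of the blocks and permutations within a block. It is also invariant under a simultaneous sign change of two coordinates in one block. These symmetries have three consequences.

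- $\mathbb E\nabla F_n(\xi)=0$.
- All diagonal entries of $\mathbb E\nabla^2F_n(\xi)$ have a common value $c_n$.
- If $k=3$, all off-diagonal entries vanish. Indeed, given coordinates $i\ne j$, we may flip coordinate $i$ together with another coordinate of its block that differs from $j$.

The estimates of Step 3 give
$$\operatorname{tr}\nabla^2F_n=\zeta(S_n)\,\psi'(g_n)\operatorname{tr}\nabla^2g_n+O(1).$$
The variable $\operatorname{tr}\nabla^2g_n(\xi)$ is $n^{-1/2}$ times a sum of $n$ i.i.d. bounded variables, which are centered because $\chi$ is odd. Its $L^1$ norm is therefore $O(1)$, and so $c_n=O(1/n)$.

Every $q\in\mathcal Q_k$ is the law of $\mu+A\xi$ with $A$ symmetric positive definite, and diagonal if $k=2$. Put $V=\frac12|\cdot|^2-F_n$. Then
$$
D(q)-D(\gamma)=\mathbb E\big[V(\mu+A\xi)-V(\xi)\big]-\log\det A .
$$
We use the strong convexity $\nabla^2V\succeq\frac12I$, the Gaussian identity $\mathbb E[\nabla V(\xi)\xi^\top]=I-\mathbb E\nabla^2F_n(\xi)$, and the inequality $\log\det A\le\operatorname{tr}(A-I)$. Together with the symmetries above, they give
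$$
D(q)-D(\gamma)\ge-c_n\operatorname{tr}(A-I)+\frac14\big(|\mu|^2+\|A-I\|_{\mathrm{HS}}^2\big)\ge-d\,c_n^2 .
$$
Thus $0\le D(\gamma)-D^\star=O(1/n)$. With Steps 1, 3 and 4, this shows that $p_n$ has the required properties for all large $n$. ∎
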